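# A PROBABILITY-ONE HOMOTOPY ALGORITHM WHOSE EXPECTED COST IS LINEAR IN THE NUMBER OF INTERMEDIATE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complexity bound is proved for a probability-one homotopy method for real nonsmooth equations. The map $F$ is assumed to satisfy the usual sign condition on the unit sphere of $\mathbb R^n$ and to have a smoother whose size and derivatives are controlled by a constant $L$. When the start map $x-a$ is replaced by a random affine map, a predictor-corrector method finds a point with $\|F(x)\|\le\varepsilon$ in an expected $O\big(n^{3/2}L^3\varepsilon^{-2}\log(2nL/\varepsilon)\,(1+N)\big)$ steps. Here $N$ is the mean number of solutions of the systems met along the homotopy. No condition number appears, and the zeros of $F$ may be singular or nonisolated. No algorithm based on evaluating the smoother and its derivative can lower the exponent of $N$ while remaining polynomial in $n$, $L$ and $1/\varepsilon$. With the start map $x-a$, the zero curve can be exponentially long even though every intermediate system has one solution. The bound covers mixed complementarity problems with finite bounds and $C^2$ data. It is polynomial when the function is monotone apart from an unknown Lipschitz term that factors through a space of fixed dimension.

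**Key words.** homotopy methods, nonsmooth equations, complementarity problems, path following, complexity, Kac–Rice formula.

**AMS subject classifications.** 65H10, 65H20, 65Y20, 90C33

## 1. Introduction

Probability-one homotopy methods are valued because they need neither a good starting point nor a merit function. Under weak hypotheses, a random choice of parameters yields a smooth curve that leads to a solution [9]. Billups and Watson [6] carried this approach over to nonsmooth equations and mixed complementarity problems by tying a smoothing parameter to the homotopy parameter. The theory says that the curve exists, but not what it costs to follow. The authors of [6] point out how hard it is to design a homotopy whose curve is short and smooth, and their experiments include very long curves and curves lost through ill conditioning. Other maps were tested in [1].

This paper shows that, once a small random matrix is added to the start map, both difficulties are controlled by one quantity: the number of solutions of the intermediate systems $\rho(\lambda,\cdot)=0$. The expected arc length of the zero set is at most a polynomial times that number, and the mean norm of the pseudoinverse of the Jacobian along the zero set is polynomial (Theorem 3.2). Under the sign condition and smoother bounds of Assumption 2.1, a tracker that provably stays on its curve therefore takes an expected
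$$\mathrm{poly}(n,L,1/\varepsilon)\cdot(1+N)$$
steps (Theorem 4.1). Turning points are allowed. The count $N$ may be exponential, but the algorithm need not know it, and a linear dependence on it is unavoidable (Theorem 6.2).

Polynomial bounds for smoothing paths are known for convex problems; see [10]. For complex polynomial systems there is the theory of Shub and Smale [21], Shub [20], Beltrán and Pardo [5], and Bürgisser and Cucker [7], in which the number of solutions is almost surely constant along the homotopy. Two ideas are taken from that theory. One is to count steps by integrating a condition number along the path. The other is that the Jacobian weight in an integral-geometric formula offsets small singular values.

Over the reals, Renegar [17] used integral geometry to study the average cost of piecewise linear path following, and the worst case is exponential [8, 15, 22]. The closest work is by Attias, Dagan, Daskalakis, Yao, and Zampetakis [3]. They analyze a homotopy for smooth maps under a Gaussian perturbation and obtain a bound exponential in $n$ by counting cells of a net. Theorem 4.6 treats a perturbation model of that kind, with the exponential factor replaced by the actual number of solutions. To the author's knowledge, no earlier bound for general real homotopies is polynomial in the dimension and in that number.

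Section 2 collects background material, and Section 3 proves the counting estimate. Section 4 gives the algorithm and its analysis. Section 5 treats complementarity problems and two classes with few solutions. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Background

**2.1. Notation.** Norms are Euclidean norms or the induced operator norms, and $\mathbb B_R$ is the closed ball of radius $R$ about the origin of $\mathbb R^n$. Points of $\mathbb R^{n+1}$ are written $y=(\lambda,x)$. The symbol $\mathcal H^1$ denotes arc length, and $C$ denotes absolute constants.

For a matrix $X$ with no more rows than columns, $\operatorname{vol}(X):=\det(XX^T)^{1/2}$, with value $1$ if there are no rows. Its smallest singular value is $\omega(X)$, and its pseudoinverse is $X^\dagger$. If $X$ is $n\times(n+1)$ of rank $n$, its *oriented tangent* is the unit vector $t\in\ker X$ with $\det\binom{t^T}{X}>0$.

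Throughout, $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ have independent standard Gaussian entries. The density of $sb$ is $p_s$, and $p:=p_1$. Arithmetic is exact, and cost is measured in steps or evaluations.

**2.2. Homotopy methods.** The homotopy of [6] is
$$\rho_a(\lambda,x):=\lambda F^{\mu(\lambda)}(x)+(1-\lambda)(x-a),\tag{2.1}$$
where $F^\mu$ is a smoother for $F$ and $\mu(\lambda)\downarrow0$ as $\lambda\uparrow1$. The following is a quantitative form of the hypotheses used there, scaled to the unit ball.

**Assumption 2.1.** *The map $F:\mathbb B_2\to\mathbb R^n$ satisfies $x^TF(x)\ge0$ whenever $\|x\|=1$. The map $(\mu,x)\mapsto F^\mu(x)$ is continuous on $[0,1]\times\mathbb B_2$, equals $F$ at $\mu=0$, and is $C^2$ for $\mu>0$. For a known $L\ge1$ and all $\mu>0$, its values and its first derivative in $(\mu,x)$ have norm at most $L$, and its second derivative has norm at most $L/\mu$.*

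The sign condition is called global monotonicity in [6]. The assumption implies $\|F^\mu-F\|\le L\mu$.

**2.3. Integration formulas.** Let $\varphi$ be a $C^1$ map from an open set $U\subset\mathbb R^d$ to $\mathbb R^n$, with $d\ge n$, and let $\psi\ge0$ be Borel. The area and coarea formulas [12] state that
$$\int_U\psi\,\operatorname{vol}(\nabla\varphi)\,dy=\int_{\mathbb R^n}\int_{\varphi^{-1}(c)}\psi\,d\mathcal H^{d-n}\,dc,\tag{2.2}$$
where $\mathcal H^0$ is counting measure. Their probabilistic forms are the Kac–Rice formulas [4].

Two Gaussian estimates are used. A real Gaussian variable $\xi$ with any mean and with variance at least $s^2$ satisfies
$$\mathbb E|\xi|\ge\sqrt{2/\pi}\,s.\tag{2.3}$$
Also, $\Pr(\|A\|>2\sqrt n+u)\le e^{-u^2/2}$ for $u\ge0$ [11].

## 3. Length, conditioning, and the number of zeros

The first lemma compares the weight with which a point is counted on a curve to the weight with which it is counted in a slice. The use of a random test vector follows [19].

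**Lemma 3.1.** *Let $X=[\,v\ \ W\,]$, where $v\in\mathbb R^n$ is fixed and the rows of $W\in\mathbb R^{n\times n}$ are independent Gaussian vectors with arbitrary means and a common covariance $\Sigma\succeq\frac12I$. Then*
$$\mathbb E\operatorname{vol}(X)\le(1+\sqrt\pi\,\|v\|)\,\mathbb E|\det W|,\qquad \mathbb E\,\frac{\operatorname{vol}(X)}{\omega(X)}\le\frac{\pi\sqrt n}{\sqrt2}\,\mathbb E\operatorname{vol}(X).$$

*Proof.* Multiplying $X$ on the left by a fixed orthogonal matrix preserves the hypotheses and all quantities in the statement. Almost surely $W$ is nonsingular. Let $W_1$ be its first row, and let $W'$ and $X'$ consist of the last $n-1$ rows of $W$ and $X$.

For the first inequality, rotate so that $v=\|v\|e_1$. The Cauchy–Binet formula gives
$$\operatorname{vol}(X)^2=(\det W)^2+\|v\|^2\operatorname{vol}(W')^2.$$
If $w$ is a unit vector in $\ker W'$, then $|\det W|=\operatorname{vol}(W')\,|W_1w|$. Conditioning on $W'$ and using (2.3) yields $\mathbb E\operatorname{vol}(W')\le\sqrt\pi\,\mathbb E|\det W|$. This proves the first inequality.

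For the second, fix a unit vector $u$ and rotate so that $u=e_1$. Let $d$ be the distance from the first row of $X$ to the span of the others. Then $\operatorname{vol}(X)=d\operatorname{vol}(X')$ and $\|X^\dagger u\|=1/d$. The unit vector $(0,w)$ lies in $\ker X'$, so $d\ge|W_1w|$ and $\mathbb E[d\mid X']\ge1/\sqrt\pi$. Hence
$$\mathbb E\big[\operatorname{vol}(X)\|X^\dagger u\|\big]=\mathbb E\operatorname{vol}(X')\le\sqrt\pi\,\mathbb E\operatorname{vol}(X).$$
Now replace $u$ by an independent standard Gaussian vector $\xi$. By homogeneity, the right side is multiplied by $\mathbb E\|\xi\|\le\sqrt n$. On the left, $\mathbb E_\xi\|X^\dagger\xi\|\ge\sqrt{2/\pi}/\omega(X)$, by (2.3) applied along a leading singular vector of $X^\dagger$. □

**Theorem 3.2.** *Let $h$ be a $C^1$ map into $\mathbb R^n$, defined near a Borel set $V\subset\mathbb R\times\mathbb B_1$, with $\|\partial_\lambda h(\lambda,x)\|\le\beta(\lambda)$ on $V$. Put $h_A(\lambda,x):=h(\lambda,x)+Ax$ and*
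$$Z:=\{y\in V\mid h_A(y)+b=0\}.$$
*Let $m(\lambda)$ be the number of points of $Z$ with first coordinate $\lambda$. For every Borel function $w(\lambda)\ge0$,*
$$\mathbb E\int_Zw\,d\mathcal H^1\le\int w\,(1+\sqrt\pi\,\beta)\,\mathbb E\,m\;d\lambda,\tag{3.1}$$
$$\mathbb E\int_Z\frac{w}{\omega(\nabla h_A)}\,d\mathcal H^1\le\frac{\pi\sqrt n}{\sqrt2}\;\mathbb E\int_Zw\,d\mathcal H^1.\tag{3.2}$$

*Proof.* For fixed $A$, the set $Z$ is a level set of $h_A$. By (2.2), for Borel $\psi\ge0$,
$$\mathbb E_b\int_Z\psi\,d\mathcal H^1=\int_V\psi\operatorname{vol}(\nabla h_A)\,p(h_A)\,dy,$$
$$\mathbb E_b\,m(\lambda)=\int_{V_\lambda}|\det\nabla_xh_A|\,p(h_A)\,dx,\tag{3.3}$$
where $V_\lambda$ is the slice of $V$ at $\lambda$. The first identity also shows that critical points of $h_A$ almost surely contribute no length to $Z$.

Fix $y=(\lambda,x)\in V$. The density of $A$ multiplied by $p(h(y)+Ax)$ equals a number $c(y)>0$ times a probability density. Under this density the rows of $A$ are independent Gaussian vectors with common covariance $(I+xx^T)^{-1}\succeq\frac12I$. Write $\mathbb E_y$ for the corresponding expectation. The matrix
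$$X:=\nabla h_A(y)=[\,\partial_\lambda h(y)\ \ \ W\,],\qquad W:=\nabla_xh(y)+A,$$
then satisfies the hypotheses of Lemma 3.1.

By Tonelli's theorem, the left sides of (3.1) and (3.2) are
$$\int_Vw\,c\;\mathbb E_y\operatorname{vol}(X)\,dy\qquad\text{and}\qquad\int_Vw\,c\;\mathbb E_y\frac{\operatorname{vol}(X)}{\omega(X)}\,dy.$$
Likewise $\mathbb E\,m(\lambda)=\int_{V_\lambda}c\;\mathbb E_y|\det W|\,dx$. Apply Lemma 3.1 at each $y$. □

The reverse inequality $\mathcal H^1(Z)\ge\int m\,d\lambda$ always holds. Thus expected length and expected number of zeros agree up to a factor that depends only on $\beta$.

## 4. The algorithm

**4.1. The homotopy map.** Choose a tolerance $\varepsilon\in(0,1]$ and a perturbation size $\theta\in(0,\frac14]$. Set
$$\tau:=\frac\varepsilon8,\qquad\Lambda:=\frac{3L}{\theta\tau},\qquad T:=8\sqrt{n\log(n\Lambda)},\qquad\sigma:=\frac\theta T,\qquad M:=\frac{32L^2}{\tau}.$$
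Let $\mu(\lambda):=(1-\lambda)/(4L)$ and $\Psi(\lambda,x):=F^{\mu(\lambda)}(x)$, and define
$$\rho(\lambda,x):=\lambda\Psi(\lambda,x)+(1-\lambda)g(x),\qquad g(x):=x+\sigma(Ax+b).\tag{4.1}$$
The pair $(A,b)$ is *admissible* if $\sigma\|A\|\le\theta$ and $\sigma\|b\|\le\theta$. This has probability at least $1-e^{-T^2/8}-n/T^2\ge\frac12$.

Figure 4.1 gives the algorithm. Its step is of Euler–Newton type [2]. Each step uses one evaluation of $F^\mu$ and its derivative, and one singular value decomposition.

> **Fig. 4.1.** *Homotopy algorithm with a random affine start map*
>
> **Step 1** [Initialization] Draw $(A,b)$ until it is admissible. Set $y^0:=(0,-(I+\sigma A)^{-1}\sigma b)$ and $k:=0$.
>
> **Step 2** [Termination check] Write $y^k=(\lambda_k,x^k)$. If $\lambda_k\ge1-2\tau$, return $x^k$.
>
> **Step 3** [Prediction and correction] Let $X:=\nabla\rho(y^k)$, let $t$ be its oriented tangent, and let $r:=\omega(X)/M$. Set
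> $$y^{k+1}:=y^k+\tfrac r{10}\,t-X^\dagger\rho(y^k).$$
> Increase $k$ by one and go to Step 2.

Only solutions near the unperturbed curve need to be counted. Let $\Omega:=[0,1-\tau]\times\mathbb B_1$, and let $V$ be the connected component containing the origin of
$$\{(\lambda,x)\in\Omega\mid\|\lambda\Psi(\lambda,x)+(1-\lambda)x\|\le2\theta(1-\lambda)\}.\tag{4.2}$$
Let $Z:=V\cap\rho^{-1}(0)$, and let $m(\lambda)$ be the number of its points at level $\lambda$. Define the weighted mean
$$N:=\frac{\tau}{1-\tau}\int_0^{1-\tau}\mathbb E[\,m(\lambda)\mid\text{admissible}\,]\,\frac{d\lambda}{(1-\lambda)^2}.$$
The weights integrate to one. In particular, $N$ is at most the supremum over $\lambda$ of the expected number of solutions of $\rho(\lambda,\cdot)=0$ in the unit ball, for admissible $(A,b)$.

**Theorem 4.1.** *Under Assumption 2.1, the algorithm stops with probability one and returns a point with $\|F(x)\|\le\varepsilon$. Its expected number of steps is at most*
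$$C\,\frac{n^{3/2}L^3}{\theta^2\varepsilon^2}\,\log\Big(\frac{nL}{\theta\varepsilon}\Big)\,(1+N).$$

The hypothesis on the number of solutions can also be put in deterministic form.

**Corollary 4.2.** *Let Assumption 2.1 hold. Suppose that, whenever $0\le\lambda\le1-\tau$, $\|B-I\|\le\theta$ and $\|a\|\le\theta$, the equation*
$$\lambda F^{\mu(\lambda)}(x)+(1-\lambda)(Bx-a)=0$$
*has at most $K$ nonsingular solutions in $\mathbb B_1$. Then Theorem 4.1 holds with $K$ in place of $N$.*

*Proof.* For fixed $\lambda$ and $A$, Sard's theorem shows that all solutions are nonsingular for almost every $b$. Hence $N\le K$. □

The next two subsections prove Theorem 4.1.

**4.2. Tracking the zero curve.** The following lemma holds for any $C^2$ map $\rho$ whose Jacobian is $M$-Lipschitz on a convex set $\mathcal U\subset\mathbb R^{n+1}$. Write $\omega(y):=\omega(\nabla\rho(y))$, which is an $M$-Lipschitz function, and $r(y):=\omega(y)/M$. Call $y$ *close* if
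$$\omega(y)>0\qquad\text{and}\qquad\|\rho(y)\|\le\omega(y)r(y)/100.$$
Let $y^+$ denote the point obtained from $y$ by Step 3.

**Lemma 4.3.** *Let $y$ be close, with $r=r(y)$ and oriented tangent $t$. Suppose that the balls of radius $r(y)$ about $y$ and of radius $r(y^+)$ about $y^+$ lie in $\mathcal U$. Put*
$$D:=\{y+st+v\mid|s|\le r/4,\ v\perp t,\ \|v\|\le r/4\}.$$

1. *The zeros of $\rho$ in $D$ form one arc $z(s)=y+st+v(s)$, $|s|\le r/4$. Its derivative points along the oriented tangent, and $\|z'\|\le2$. The* foot point *$\hat y:=z(0)$ satisfies $\|\hat y-y\|\le r/64$.*
2. *The point $y^+$ is close, and its foot point is $z(s^+)$ for some $s^+\in[0.08r,0.12r]$.*
3. *The integral of $M/\omega$ over the arc $z([0,s^+])$ is at least $1/17$.*

*Proof.* Write $X=\nabla\rho(y)$ and $\omega=\omega(y)$. The set $D$ lies within distance $r/\sqrt8<0.36r$ of $y$. On the disc $\{v\perp t,\ \|v\|\le r/4\}$, consider
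$$\Gamma_s(v):=v-X^\dagger\rho(y+st+v).$$
Its derivative is the restriction of $X^\dagger(X-\nabla\rho)$ to $t^\perp$, which has norm at most $0.36$. Taylor's formula gives $\|\Gamma_s(v)\|\le r/100+r/16<r/4$. So $\Gamma_s$ has a unique fixed point $v(s)$, and these fixed points give all the zeros in $D$. Moreover, $\|v(0)\|\le(r/100)/0.64=r/64$.

The restriction of $\nabla\rho$ to $t^\perp$ is invertible throughout $D$. Hence $z$ is differentiable, and $\det\binom{t^T}{\nabla\rho}$ stays positive on $D$. Since $z'$ spans the kernel of $\nabla\rho(z)$ and $t^Tz'=1$, the vector $z'$ is positively oriented. Differentiating $\rho(z(s))=0$ gives $\|v'\|\le0.36\|z'\|$, so $\|z'\|\le2$. This proves part 1.

The step $d:=y^+-y$ satisfies $Xd=-\rho(y)$ and $\|d\|^2\le0.0101r^2$. Therefore
$$\|\rho(y^+)\|\le0.00505\,\omega r,\qquad0.899\,\omega\le\omega(y^+)\le1.101\,\omega.$$
Since $0.00505<0.899^2/100$, the point $y^+$ is close. By part 1, its foot point lies within $1.101r/64<0.02r$ of $y^+$. That foot point is thus a zero in $D$ whose $s$-coordinate lies in $[0.08r,0.12r]$. This proves part 2.

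The arc in part 3 has length at least $0.08r$, and $\omega(\cdot)\le1.36\,\omega$ on it. The integral is at least $0.08/1.36=1/17$. □

**Proposition 4.4.** *Let Assumption 2.1 hold and let $(A,b)$ be admissible. The algorithm takes at most*
$$17M\int_Z\frac{d\mathcal H^1}{\omega(\nabla\rho)}$$
*steps, and any point that it returns satisfies $\|F(x)\|\le\varepsilon$.*

*Proof.* Let $\mathcal U:=[-1,1-\tau/2]\times\mathbb B_2$. On this set,
$$\|\Psi\|,\ \|\nabla\Psi\|\le L,\qquad\|\nabla^2\Psi\|\le8L^2/\tau,\qquad\|g\|\le11/4,\qquad\|\nabla g\|\le5/4.$$
It follows that $\|\nabla\rho\|\le8L$ and $\|\nabla^2\rho\|\le M$. Hence $r(y)\le\tau/4$ on $\mathcal U$, and close points satisfy $\|\rho\|\le\tau/50$.

For $\|x\|=1$ and $0\le\lambda<1$,
$$x^T\rho(\lambda,x)\ge-L\mu(\lambda)+(1-\lambda)(1-2\theta)\ge(1-\lambda)/4>0.$$
The only zero with $\lambda=0$ is $y^0$, and $\|x^0\|\le4\theta/3$. Since $\det(I+\sigma A)>0$, the oriented tangent at $y^0$ has a positive $\lambda$-component.

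Let $\gamma$ be the forward integral curve of the oriented tangent field starting at $y^0$. It cannot meet $\|x\|=1$ while $0\le\lambda<1$. Nor can it return to $\lambda=0$, because it would arrive at $y^0$ with a nonpositive $\lambda$-component. In particular it is not periodic, and so it does not cross itself. Until it reaches $\lambda=1-\tau$, it stays in $\Omega$. It is connected to the origin inside the set (4.2), so this part of $\gamma$ lies in $Z$.

The point $y^0$ is close and is its own foot point. Suppose that $y^k$ is close, that its foot point lies on this part of $\gamma$, and that $\lambda_k<1-2\tau$. Both balls in Lemma 4.3 lie within $\tau/2$ of $\Omega$, hence in $\mathcal U$. The set $D$ lies below the level $1-\tau$. So $y^{k+1}$ is close and its foot point lies farther along the same part of $\gamma$. The arcs between consecutive foot points do not overlap, and part 3 of Lemma 4.3 gives the step count.

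At termination $\lambda_k\ge1-2\tau\ge\frac34$, so
$$\|F(x^k)\|\le L\mu(\lambda_k)+\frac{\|\rho(y^k)\|+(1-\lambda_k)\|g(x^k)\|}{\lambda_k}\le\frac\tau2+\frac43\Big(\frac\tau{50}+\frac{11\tau}2\Big)<\varepsilon.\qquad\square$$

**4.3. The expected number of steps.** Write
$$\rho=\sigma(1-\lambda)(h_A+b),\qquad h(\lambda,x):=\frac1\sigma\Big(x+\frac{\lambda}{1-\lambda}\Psi(\lambda,x)\Big).\tag{4.3}$$
Theorem 3.2 concerns unconditioned Gaussian pairs, so inadmissible pairs must be accounted for.

**Lemma 4.5.** *For $0\le\lambda\le1-\tau$, the inadmissible pairs contribute at most $1$ to $\mathbb E\,m(\lambda)$.*

*Proof.* On $\Omega$,
$$\|\nabla_xh_A\|\le\frac{2L}{\sigma\tau}+\|A\|\le\Lambda\max(T,\|A\|).$$
The volume of $\mathbb B_1$ is at most $(2\pi)^{n/2}$, and $\Pr(\|A\|>jT)\le e^{-j^2T^2/8}$ for $j\ge1$. A pair is inadmissible when $\|A\|>T$ or $\|b\|>T$. Inserting the indicator of this event in (3.3) bounds the contribution by
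$$(\Lambda T)^ne^{-T^2/2}+\sum_{j\ge1}\big((j+1)\Lambda T\big)^ne^{-j^2T^2/8}.$$
Since $\Lambda\ge96$ and $T\le8n\Lambda$, we have $(2\Lambda T)^n\le(n\Lambda)^{4n}=e^{T^2/16}$. The last display is therefore at most $2\sum_{j\ge1}e^{-jT^2/16}\le1$. □

*Proof of Theorem 4.1.* On $V$ we have $\|\lambda\Psi\|\le\frac32(1-\lambda)$ and $\|\partial_\lambda\Psi\|\le\frac14$. Thus
$$\sigma(1-\lambda)\|\partial_\lambda h\|=\Big\|\Psi+\frac{\lambda\Psi}{1-\lambda}+\lambda\,\partial_\lambda\Psi\Big\|\le3L.$$
By (4.3), $\nabla\rho=\sigma(1-\lambda)\nabla h_A$ on $Z$. Apply Theorem 3.2 with $w=1/(\sigma(1-\lambda))$ and $\beta=3Lw$, and then use Lemma 4.5. This gives
$$\mathbb E\int_Z\frac{d\mathcal H^1}{\omega(\nabla\rho)}\le\frac{CL\sqrt n}{\sigma^2}\int_0^{1-\tau}\frac{\mathbb E\,m(\lambda)}{(1-\lambda)^2}\,d\lambda\le\frac{CL\sqrt n}{\sigma^2\tau}(1+N).$$
Conditioning on admissibility at most doubles the left side. Proposition 4.4 and the definitions of $M$, $\sigma$ and $\tau$ complete the proof. □

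**4.4. An end game for perturbed smooth maps.** In (4.1), both the smoothing and the perturbation vanish as $\lambda\uparrow1$. If $F$ is smooth and the perturbation is part of the data, the dependence on $\varepsilon$ becomes polylogarithmic.

**Theorem 4.6.** *Let $F$ be $C^2$ on $\mathbb B_2$, with $\|F\|,\|\nabla F\|,\|\nabla^2F\|\le L$, and let $x^TF(x)\ge1$ for $\|x\|=1$. Let $\sigma,\varepsilon\in(0,1]$ and $\tilde F(x):=F(x)+\sigma(Ax+b)$. Let $N_\sigma$ be the supremum over $\lambda\in[\frac1{4L},\frac54]$ of the expected number of zeros of $\lambda\tilde F(x)+(1-\lambda)x$ in $\mathbb B_1$.*

*On the event $\mathcal A=\{\sigma\|A\|\le\frac14,\ \sigma\|b\|\le\frac14\}$, a deterministic algorithm finds $x$ with $\|\tilde F(x)\|\le\varepsilon$. The number $J$ of its evaluations of $\tilde F$ and $\nabla\tilde F$ satisfies*
$$\mathbb E[1_{\mathcal A}J]\le C\big(L^3\sqrt n\,\sigma^{-2}(1+N_\sigma)+\ell\big)\,\ell,\qquad\ell:=\log(2L/\varepsilon).$$

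*Proof.* Apply Step 3 to $\rho=\lambda\tilde F+(1-\lambda)x$, starting at the origin, with $M=144L$. On $\mathcal U=[-1,2]\times\mathbb B_2$ and on the event $\mathcal A$, we have $\|\nabla\rho\|\le9L$ and $\|\nabla^2\rho\|\le M$. Hence $r\le1/16$. Also $x^T\rho\ge1-\lambda/2>0$ on the unit sphere for $0\le\lambda\le\frac54$. As in Proposition 4.4, the number of steps until a foot point has $\lambda\ge1$ is at most $17M\int d\mathcal H^1/\omega$, the integral being over the zeros in $[0,\frac54]\times\mathbb B_1$.

For $\lambda\le1/(4L)$, we have $\|\nabla_x\rho-I\|\le9/16$. That part of the zero set is a graph over $\lambda$ of length at most $2$, and it contributes $O(L)$ steps. For the rest, use Theorem 3.2 with
$$h=\frac1\sigma\Big(F+\frac{1-\lambda}\lambda x\Big),\qquad w=\frac1{\sigma\lambda},\qquad\beta=\frac1{\sigma\lambda^2}.$$
The expected number of steps on $\mathcal A$ is then at most $CL^3\sqrt n\,\sigma^{-2}(1+N_\sigma)$.

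Put $\delta:=\varepsilon/(45L)$. Iterating $\Gamma_s$ computes any point $z(s)$ to within $\delta$ in $O(\ell)$ evaluations. Compute each foot point in this way. Whenever a computed point $(\lambda,x)$ has $|\lambda-1|\le4\delta$, return $x$; then $\|\tilde F(x)\|\le9L\cdot5\delta=\varepsilon$.

Otherwise the exact point has $|\lambda-1|>3\delta$, and the sign of $\lambda-1$ is known. At the first change of sign, $s^+$ is known to within $\delta$. Since $\|z'\|\le2$, its approximation, clipped to $[0,r/4]$, still brackets a crossing of $\lambda=1$. Bisection in $s$ meets the stopping test after $O(\ell)$ trials. □

The event $\mathcal A$ has probability at least $\frac12$ when $\sigma\le1/(32\sqrt n)$. Formula (3.3) always gives $N_\sigma\le(C+CL/(\sigma\sqrt n))^n$. For bounded $L$ and $\sigma$ of order $n^{-1/2}$, the bound is thus at worst of the exponential order $e^{O(n)}$ found in [3], and it is polynomial whenever $N_\sigma$ is.

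## 5. Solving mixed complementarity problems

**5.1. Reformulation.** Let $[l,u]\subset\mathbb R^n$ be a box with finite bounds $l<u$. The problem $\mathrm{MCP}(G)$ asks for $x\in[l,u]$ such that $G_i(x)\ge0$ if $x_i<u_i$, and $G_i(x)\le0$ if $x_i>l_i$. After translating and scaling, assume that
$$[l,u]\subset\mathbb B_{1/2},\qquad G\in C^2,\qquad\|G\|\le\tfrac12,\qquad\|\nabla G\|,\ \|\nabla^2G\|\le L_G\quad\text{on }[l,u].\tag{5.1}$$
Robinson's normal map [18], with a standard smoothed projection [14], keeps all evaluations of $G$ feasible. Define
$$\Pi_i^\mu(z):=\tfrac12\Big(l_i+u_i+\sqrt{(z_i-l_i)^2+\mu^2/n}-\sqrt{(z_i-u_i)^2+\mu^2/n}\Big),$$
$$F^\mu(z):=G(\Pi^\mu(z))+z-\Pi^\mu(z).\tag{5.2}$$

**Theorem 5.1.** *Under (5.1), the map (5.2) satisfies Assumption 2.1 with $L=4\sqrt n(1+L_G)$, so Theorem 4.1 applies. The algorithm evaluates $G$ only in the interior of the box. If $z$ is its output, then $\Pi^0(z)$ solves $\mathrm{MCP}(G-e)$ for a constant vector $e$ with $\|e\|\le\varepsilon$.*

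*Proof.* The map $\Pi^0$ is the projection onto the box, and $\Pi^\mu$ takes values in the interior for $\mu>0$. For $\|z\|=1$ we have $z^TF^0(z)\ge1-\frac12-\frac12=0$.

Differentiation gives $0<\partial\Pi_i^\mu/\partial z_i<1$ and $\|\partial_\mu\Pi^\mu\|\le\frac12$. The second derivative of $\Pi$ in $(\mu,z)$ has norm at most $\sqrt n/\mu$. Hence (5.2) and its first two derivatives are bounded on $\mathbb B_2$ by
$$3,\qquad1+\tfrac32(1+L_G),\qquad\tfrac94L_G+(1+L_G)\sqrt n/\mu,$$
respectively. Finally, $z-\Pi^0(z)$ lies in the normal cone of the box at $\Pi^0(z)$, so $e:=F^0(z)$ has the stated property. □

**5.2. Problems that are monotone up to a term of low dimension.** Equilibrium problems are often monotone except for interactions through a few aggregate quantities. When those quantities are known, one can search a grid of their values, as is done for games of fixed rank [16]. The homotopy algorithm needs no such knowledge.

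**Proposition 5.2.** *Let Assumption 2.1 hold. Suppose that, for each $\mu>0$, $F^\mu=P^\mu+Q^\mu\circ S^\mu$ on $\mathbb B_1$, where all three maps are $C^1$, $S^\mu$ takes values in the unit ball of $\mathbb R^k$, $Q^\mu$ is defined on that ball, and $Q^\mu$ and $S^\mu$ are $L$-Lipschitz. Suppose also that, for some $\kappa\in(0,1]$,*
$$\|\lambda(P^\mu(x)-P^\mu(x'))+(1-\lambda)(x-x')\|\ge\kappa(1-\lambda)\|x-x'\|\tag{5.3}$$
*for all $\mu>0$, $\lambda\in[0,1)$ and $x,x'\in\mathbb B_1$. Then, with $\theta=\kappa/4$,*
$$N\le8\Big(\frac{9L^3\sqrt n}{\kappa\sigma\tau^2}\Big)^k.$$

Condition (5.3) holds with $\kappa=1$ if each $P^\mu$ is monotone.

*Proof.* Fix $\lambda\le1-\tau$ and $A$ with $\sigma\|A\|\le\theta$. Drop the superscript $\mu(\lambda)$, and put
$$s:=\sigma(1-\lambda),\qquad\Phi(x):=\lambda P(x)+(1-\lambda)(x+\sigma Ax).$$
By (5.3), $\Phi$ is injective and $\|\nabla\Phi^{-1}\|\le2/(\kappa\tau)$. Therefore
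$$|\det(\nabla\Phi+\lambda\nabla Q\nabla S)|=|\det\nabla\Phi|\;|\det(I_k+\lambda\nabla S\,\nabla\Phi^{-1}\nabla Q)|\le\Big(\frac{3L^2}{\kappa\tau}\Big)^k|\det\nabla\Phi|.$$
The area formula and the substitution $\zeta=\Phi(x)$ give
$$\mathbb E_b\,m(\lambda)\le\Big(\frac{3L^2}{\kappa\tau}\Big)^k\int_{\mathbb R^n}\sup_{\|v\|\le1}p_s(\zeta+\lambda Q(v))\,d\zeta.$$

The range of $\lambda Q$ is covered by at most $(3L\sqrt n/s)^k$ balls of radius $s/\sqrt n$. If $\|d\|\le s/\sqrt n$, then
$$\|\zeta+d\|^2\ge\Big(1-\frac1{2n}\Big)\|\zeta\|^2-2s^2.$$
So each ball contributes at most $\exp(1)(1-\frac1{2n})^{-n/2}<4$ to the integral. Now use $s\ge\sigma\tau$, and allow a factor of $2$ for conditioning on admissibility. □

**Corollary 5.3.** *Let (5.1) hold, and suppose that $G=G_0+Q\circ S$. Here $G_0$ is monotone, $S$ maps the box into the unit ball of $\mathbb R^k$, $Q$ is defined on that ball, and all three maps are $C^1$ and $L_G$-Lipschitz. With $\theta=1/(8+4L_G)$, the algorithm solves the problem in the sense of Theorem 5.1 in an expected number of steps at most*
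$$\big(2n(1+L_G)/\varepsilon\big)^{C(k+1)}.$$
*It uses neither $k$ nor the decomposition.*

*Proof.* Take $P^\mu(z)=G_0(\Pi^\mu(z))+z-\Pi^\mu(z)$, $Q^\mu=Q$ and $S^\mu=S\circ\Pi^\mu$. Given $z$ and $z'$, let $d:=\Pi^\mu(z)-\Pi^\mu(z')$, and let $v$ be the vector inside the norm on the left of (5.3).

Since $d^T(z-z')\ge\|d\|^2$ and $G_0$ is monotone, $d^Tv\ge(1-\lambda)\|d\|^2$. Consequently,
$$\|z-z'\|\le\|v\|+(1+L_G)\|d\|\le\frac{2+L_G}{1-\lambda}\|v\|.$$
Thus (5.3) holds with $\kappa=1/(2+L_G)$. Apply Proposition 5.2 and Theorem 4.1. □

**5.3. Random nonlinear equations.** Theorem 4.1 also turns Kac–Rice counts for random equations into running times.

**Proposition 5.4.** *Let $F^\mu=P^\mu+f$, where the maps $P^\mu$, $\mu>0$, are deterministic, $C^1$, and strongly monotone with modulus $1$. Let $f$ be a centered stationary Gaussian field with $C^2$ paths and independent, identically distributed components, such that $\operatorname{Cov}(\nabla f_1(0))\preceq I/n$. Fix $L$, take $\theta=\frac14$, and let $\mathcal E$ be the event that Assumption 2.1 holds with this $L$. Then $\mathbb E_f[1_{\mathcal E}N]\le4n^{1/4}$.*

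*Proof.* Fix $\lambda$ and $A$, and define $s$ and $\Phi$, as in the proof of Proposition 5.2. The map $\Phi$ is injective, and $\|\lambda\nabla\Phi^{-1}\|\le1$. By stationarity, $f(x)$ and $\nabla f(x)$ are independent. If $\nu$ is the density of $-\lambda f(0)-sb$, the area formula bounds the expected number of zeros in $\mathbb B_1$ by
$$\int_{\mathbb B_1}\mathbb E\big|\det(I+\lambda\nabla\Phi^{-1}\nabla f)\big|\;|\det\nabla\Phi|\;\nu(\Phi(x))\,dx.$$

By orthogonal invariance, the first determinant is distributed as $\det(I+\Delta\Xi)$. Here $\Xi$ is a standard Gaussian matrix and $\Delta$ is diagonal with $\|\Delta\|\le n^{-1/2}$. Distinct principal minors of $\Xi$ are orthogonal random variables, and a minor of order $j$ has second moment $j!$. Hence
$$\mathbb E\det(I+\Delta\Xi)^2\le\sum_{j=0}^n\binom nj\frac{j!}{n^j}\le\sum_{j\ge0}e^{-j(j-1)/(2n)}\le4\sqrt n.$$
Since $\Phi$ is injective, the integral is at most $2n^{1/4}$. Conditioning on admissibility costs a factor of $2$. □

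Averaged over $f$, the number of steps on $\mathcal E$ is therefore $O(n^{7/4}L^3\varepsilon^{-2}\log(2nL/\varepsilon))$. These maps need not be monotone. In closely related models, the variance $1/n$ is the threshold beyond which the expected number of zeros grows exponentially [13].

## 6. Sharpness of the results

**6.1. A random starting point is not enough.** For the map (2.1), the number of solutions does not control arc length. The following example is in the spirit of the exponential examples for piecewise linear methods [22].

**Theorem 6.1.** *For each $n\ge2$ there is a smooth $F$ satisfying Assumption 2.1, with $F^\mu=F$ and $L=O(\sqrt n)$, that has two properties.*

1. *For every $a$ and $\lambda$, the map (2.1) has exactly one zero, and this zero is nonsingular.*
2. *For every $a$ with $\|a\|\le\frac14$, the part of the zero curve with $0\le\lambda\le1-1/(6\sqrt n)$ has length at least $12^{n-2}/(2\sqrt n)$.*

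*Proof.* Let $\alpha:=1/(2\sqrt n)$ and $F(x):=x-f(x)$, where
$$f_1:=\tfrac12,\qquad f_{i+1}(x):=\alpha\cos(24\pi x_i/\alpha).$$
The sign condition follows from $\|f\|<1$, and the derivative bounds are immediate. The equation $\rho_a=0$ reads $x=\lambda f(x)+(1-\lambda)a$. It is triangular with unit diagonal, which proves part 1.

Restrict $\lambda$ to the interval $[1-2\alpha/3,\,1-\alpha/3]$. Call a subinterval a *sweep* of $x_i$ if the values of $x_i$ at its ends differ by at least $\alpha/12$. The whole interval is a sweep of $x_1$, because $dx_1/d\lambda\ge\frac14$.

A sweep of $x_i$ covers a full period of the cosine. Where the cosine equals $1$, we have $x_{i+1}\ge\lambda\alpha-(1-\lambda)/4\ge\alpha/2$. Where it equals $-1$, we have $x_{i+1}\le-\alpha/2$. So each sweep of $x_i$ contains twelve nonoverlapping sweeps of $x_{i+1}$. Hence $x_n$ has $12^{n-1}$ nonoverlapping sweeps, which proves part 2. □

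**6.2. The exponent of $N$ is optimal.** The following result of Chen and Teng [8] is needed. Consider functions
$$f:\{1,\dots,q\}^n\to\{0,\pm e_1,\dots,\pm e_n\}$$
such that $v+f(v)$ always lies in the grid, and $\|f(v)-f(v')\|_\infty\le1$ whenever $\|v-v'\|_\infty\le1$. Every such function has a zero. For fixed $n$ and large $q$, any randomized algorithm that always finds one needs at least $c_nq^{n-1}$ expected queries on some such $f$, where $c_n>0$.

**Theorem 6.2.** *Define $N$ with $\theta=\frac14$, and let $c>0$ and $\delta\in(0,1)$. There is no randomized algorithm that, for every instance of Assumption 2.1 and every $\varepsilon\in(0,1]$, always finds a point with $\|F(x)\|\le\varepsilon$ using at most*
$$(2nL/\varepsilon)^c(1+N)^{1-\delta}$$
*expected evaluations of the smoother and its derivative.*

*Proof.* Fix $n>(2c+1)/\delta$, and let $f$ be as above. Implied constants in this proof may depend on $n$. Choose a $C^2$ function $\chi\ge0$ supported in $[-1,1]$, with $\chi(s)+\chi(s-1)=1$ on $[0,1]$. Interpolate $f$ by
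$$\tilde f(x):=\sum_vf(v)\prod_i\chi(x_i-v_i).$$
Identify $[1,q]^n$ affinely with $[-\frac1{2\sqrt n},\frac1{2\sqrt n}]^n$. Put $G:=-\tilde f/2$ and $\varepsilon:=1/(4n)$, and define $F^\mu$ by (5.2). Then $L=O(q^2)$, and each evaluation of $F^\mu$ and its derivative needs at most $2^n$ values of $f$. Moreover, $\|\nabla_zF^\mu\|=O(q)$ and $\sigma^{-1}=O(\sqrt{\log q})$. So (3.3) gives $N\le q^{n+o(1)}$, uniformly in $f$.

As in Theorem 5.1, a point with residual at most $\varepsilon$ yields a solution $x$ of $\mathrm{MCP}(G-e)$ with $\|e\|\le\varepsilon$. Suppose that a grid cell containing $x$ has no vertex at which $f$ vanishes. No two of its vertices carry opposite values, so $\|\tilde f(x)\|_1=1$. Hence $|\tilde f_i(x)|\ge1/n$ for some $i$.

If $\tilde f_i(x)>0$, then $x_i$ is below its upper bound, because $f$ never points out of the grid. Yet the $i$th component of $G(x)-e$ is at most $-\frac1{2n}+\frac1{4n}<0$, a contradiction. The case $\tilde f_i(x)<0$ is symmetric.

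A zero of $f$ is therefore found with $2^n$ more queries. The assumed algorithm would use at most $q^{2c+(1-\delta)n+o(1)}$ expected queries in all. This is $o(q^{n-1})$, contrary to [8]. □

## 7. Conclusions

This paper has given a quantitative form of the probability-one theory for nonsmooth equations that satisfy the sign condition and have a controlled smoother. With a random affine start map, the expected cost of tracking is a fixed polynomial times the mean number of intermediate solutions, and the exponent of that number is optimal. For this class, designing a short and well conditioned curve reduces to designing a homotopy that keeps few solutions under small affine perturbations. Counting arguments then give polynomial running times for problems that are not monotone.

The results have three limitations. For a fixed nonsmooth problem, the bound is polynomial in $1/\varepsilon$ rather than in $\log(1/\varepsilon)$. The number $N$ is an expectation, and it includes solutions in the region $V$ that do not lie on the tracked curve. Finally, the sign condition excludes the unbounded curves reported in [6], which are not treated here.
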